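\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\FB}{\mathrm{FB}}
\newcommand{\SB}{\mathrm{SB}}
\newcommand{\PARM}{\mathrm{PARM}}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\ind}{\mathbf{1}}

\title{How Much Symmetry Does First-Best Ridesharing Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the revenue of a ridesharing platform whose drivers each privately prefer one location. In a stationary continuum model, Rheingans-Yoo, Kominers, Ma and Parkes showed that their mechanism, PARM, earns the full-information first-best revenue when all origin--destination pairs have the same demand. We determine how far this extends, for regular distributions of rider values. When each route has the same demand in both directions, the first-best is always attainable if and only if all locations have the same volume of demand, and then PARM attains it. When demand is only balanced, again with equal volumes, the best guarantee of any mechanism is exactly $2/3$ of the first-best, and the guarantee of PARM is exactly $1/2$. The extremal examples need non-uniform rider values. With uniform values, we show that on a large homogeneous grid an arbitrarily small drift in demand puts the first-best out of reach for some driver populations.
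\end{abstract}

\section{Introduction}

Ridesharing drivers care about where they work. A platform that knew their preferences could send each driver to her favorite area and pay her less while she is there. A platform that has to ask faces a constraint: a driver may name an area that she does not care about, if doing so gets her sent to her real favorite at full pay.

Rheingans-Yoo et al.~\cite{RKMP} formalized this problem and proposed the \emph{Preference-Attentive Ridesharing Mechanism} (PARM). They proved that private information costs nothing in two cases. One is unlimited driver supply. The other is \emph{symmetric demand}, which means that all origin--destination pairs, including trips within a location, are requested equally often. Up to scaling, this is a single demand matrix for each number of locations. For other patterns their evidence comes from two-location simulations, where losses appear when demand is very lopsided.

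These findings suggest that private preferences are harmless as long as no location is busier than another and no location accumulates cars. We show that this is true when traffic is two-way and false otherwise. The table gives the worst-case fraction of first-best revenue over all network sizes, driver supplies, preference parameters and regular value distributions.

\begin{center}
\begin{tabular}{lccl}
\toprule
Demand & PARM & Best mechanism & \\
\midrule
Two-way, equal volumes & $1$ & $1$ & Theorem~\ref{thm:twoway}\\
Two-way, volume ratio $\gamma>1$ & $1/\gamma$ & less than $1$ & Theorems~\ref{thm:twoway}, \ref{thm:volume}\\
Balanced, equal volumes & $1/2$ & $2/3$ & Theorems~\ref{thm:hard}, \ref{thm:guarantee}\\
\bottomrule
\end{tabular}
\end{center}

In Section~\ref{sec:model}, we recall the model and define the revenue of the best mechanism. In Section~\ref{sec:twoway}, we identify all two-way demand patterns for which the first-best is always attainable. In Section~\ref{sec:oneway}, we give our main example: a city with the same demand into and out of every location, in which every mechanism loses almost a third of the first-best. We then give a mechanism that never loses more than a third in such cities. Finally, we show that the first-best can be unattainable even when the city looks identical from every location, demand is arbitrarily close to two-way, and values are uniform as in~\cite{RKMP}. The longer proofs are in Appendix~\ref{app}.

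\subsection{Related Work}

The closest work is~\cite{RKMP}. We take from it the model, the wage scheme, the use of penalties, and the observation that a cycle through a driver's own preferred location creates no incentive problem. Our Theorem~\ref{thm:twoway} contains the revenue statement of its Theorem~4. We know of no published extension of that theorem, and of no published impossibility result for balanced demand in this model.

The underlying network model and the notion of balanced demand are due to Bimpikis et al.~\cite{BCS}, who show that balance maximizes profit when drivers are identical. Banerjee et al.~\cite{BFL} use concave flow programs to approximate stochastic vehicle-sharing systems. Driver incentives have been studied for spatio-temporal pricing~\cite{MFP}, for dispatch from a queue~\cite{CMNY}, and for matching queues with strategic servers~\cite{VCM}. Nouli et al.~\cite{NPS} optimize compensation for gig workers with preferences over requests. These papers do not ask which demand networks make private location preferences costless.

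Several of our tools are classical. We use concave revenue curves as in~\cite{BR}. The priority rules in Theorem~\ref{thm:twoway} are an instance of Edmonds' greedy description of polymatroids~\cite{Edm}. The quadratic inequality in Theorem~\ref{thm:guarantee}(iii) resembles the $4/3$ bound for selfish routing~\cite{RT}. Yu et al.~\cite{YWB} connect vehicle pricing with electrical networks. Theorem~\ref{thm:drift} combines such a connection with a lattice form of the fact that Riesz transforms are unbounded on $L^\infty$~\cite{Stein}.

\section{Model}\label{sec:model}

There is a finite set $L$ of locations, and every move takes one period. An \emph{edge} is any ordered pair $e=(i,j)$, with $i=j$ allowed. In each period a mass $D_e\ge0$ of riders requests edge $e$. The \emph{volume} of location $i$ is $\theta_i=\sum_jD_{ij}$, which we assume is positive. In the notation of~\cite{RKMP}, $D_{ij}=\theta_i\alpha_{ij}$. We call $e$ a \emph{demand edge} if $D_e>0$.

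Rider values are drawn from a common bounded, continuous distribution. Let $P(q)$ be the price accepted by a fraction $q$ of riders. We assume throughout that the distribution is \emph{regular}, meaning that $qP(q)$ is concave. The distribution $\mathrm U[0,1]$ used in~\cite{RKMP} is an example. Drivers may travel empty, so for $q\ge 0$ we put
\[
R(q)=\max_{0\le q'\le\min\{q,1\}}q'P(q').
\]
This function is concave, nondecreasing and Lipschitz, with $R(0)=0$.\footnote{Two of our examples use a piecewise linear $qP(q)$, which has an atom at the highest value. Replacing $P(q)$ by $P(q)+\varepsilon(1-q)$ gives a continuous regular distribution and changes every revenue by at most $\varepsilon\sum_eD_e$. The limiting ratios are unaffected.}

There is a finite mass $s^\tau\ge0$ of drivers of each type $\tau\in L$. A type is \emph{present} if $s^\tau>0$. A driver of type $\tau$ gains $I$ whenever she starts a period at location $\tau$, her \emph{home}. Her outside option is worth $W$ per period, where $0<I<W$, and her discount factor is $\delta$.

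\begin{definition}
Demand is \emph{two-way} if $D_{ij}=D_{ji}$ for all $i,j$. It is \emph{balanced} if $\sum_jD_{ji}=\theta_i$ for all $i$. Its \emph{volume ratio} is $\gamma=\max_i\theta_i/\min_i\theta_i$, and it has \emph{equal volumes} if $\gamma=1$.
\end{definition}

Thus demand is balanced with equal volumes exactly when $D$ is a multiple of a doubly stochastic matrix.

\subsection{Steady-State Revenue}

A \emph{circulation} is a nonnegative flow on the edges with inflow equal to outflow at each location. We write $|z|=\sum_ez_e$. A \emph{plan} $g$ consists of a circulation $g^\tau$ for each type, with $|g^\tau|\le s^\tau$. Let $g_e=\sum_\tau g^\tau_e$ and $x^\tau_i=\sum_jg^\tau_{ij}$. The \emph{value} of the plan is
\[
V(g)=\sum_e\rho_e(g_e)+I\sum_\tau x^\tau_\tau,
\qquad\text{where}\quad \rho_e(z)=D_eR(z/D_e)-Wz,
\]
and $\rho_e(z)=-Wz$ if $D_e=0$. This is the platform's revenue when it pays each working driver $W-I$ at home and $W$ elsewhere, which leaves her exactly her outside option.

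As in~\cite[Lemma~1]{RKMP}, the \emph{first-best} revenue is $\FB=\max_gV(g)$. PARM maximizes $V$ subject to
\begin{equation}\label{eq:parm}
x^\tau_\tau\ge x^\tau_i\qquad\text{for all }\tau,i\in L,
\end{equation}
and enforces the resulting plan with penalties~\cite[Theorem~2]{RKMP}. We write $\PARM$ for this constrained maximum.

Other mechanisms may violate~\eqref{eq:parm} and pay drivers to tell the truth. Consider a steady-state equilibrium of any mechanism, with any admission lottery, payments and penalties. Let $g$ be its plan, and let $W+u_\tau$ be the expected per-period utility of a type-$\tau$ driver. Revenue is then at most $V(g)-\sum_\tau s^\tau u_\tau$. A driver can stay out, and a driver of type $k$ can imitate type $\tau$ in every respect. Hence
\begin{equation}\label{eq:ic}
u_\tau\ge0,\qquad u_k\ge u_\tau+I\,\frac{x^\tau_k-x^\tau_\tau}{s^\tau}
\qquad\text{for all present }k,\tau.
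\end{equation}

\begin{definition}
The \emph{second-best} revenue $\SB$ is the maximum of $V(g)-\sum_\tau s^\tau u_\tau$ over plans $g$ and rents $u$ satisfying~\eqref{eq:ic}.
\end{definition}

No steady-state mechanism earns more than $\SB$. The bound also covers history-dependent mechanisms when payoffs are long-run averages, because time-averaged flows are circulations and $V$ is concave.

Conversely, any $(g,u)$ satisfying~\eqref{eq:ic} can be implemented. Turn away reports of absent types. A driver who reports a present type $\tau$ receives a stipend $u_\tau$ per period, whether or not she is admitted. She is admitted with probability $|g^\tau|/s^\tau$, placed at random in proportion to $x^\tau$, dispatched in proportion to $g^\tau$, and paid the wages above. For obedient drivers, \eqref{eq:ic} says that truthful reporting is optimal. Apart from the stipend, an obedient driver of any type gets at least $W-I$ per period, and no driver gets more than $W+I$. A penalty of $2I/(1-\delta)$ for the first refusal therefore ensures obedience.

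We have $\PARM\le\SB\le\FB$, and all three maxima are attained. A strict loss for PARM yields a strict loss for all mechanisms in a nearby economy.

\begin{lemma}\label{lem:all}
If $\PARM<\FB$, then $\SB<\FB$ after any sufficiently small mass $\varepsilon>0$ of drivers is added to every type.
\end{lemma}

\begin{proof}
Suppose that $\SB=\FB$ along a sequence $\varepsilon\to0$. In these economies all types are present and the optimal rents are zero, so the optimal plans satisfy~\eqref{eq:parm}. Their values are at least the original $\FB$. A limit point of these plans is feasible for the original supplies, satisfies~\eqref{eq:parm}, and has value at least $\FB$. This is a contradiction.
\end{proof}

\section{Two-Way Demand}\label{sec:twoway}

Two-way demand with equal volumes includes rings, toroidal grids and all other regular undirected networks, as well as networks with no symmetries at all. PARM loses nothing on any of them.

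\begin{theorem}\label{thm:twoway}
If demand is two-way with volume ratio $\gamma$, then $\PARM\ge\FB/\gamma$ for all driver supplies. In particular, $\PARM=\FB$ when volumes are equal. For each $\gamma$, the factor $1/\gamma$ is the best possible over regular value distributions and preference parameters.
\end{theorem}

In outline, we may assume that drivers shuttle back and forth on single links. Only the types with the lowest shadow price work on links away from their homes, and these types also serve all links that touch their homes. The difficulty is that two of them may compete for a link between their homes, leaving one with too few visits home. We resolve this by a lottery over priority orders. In each order, the first type receives all links at its home and all of the work away from home. A suitable lottery respects the supplies.

Theorem~\ref{thm:twoway} explains the simulations in~\cite[Section~4.2]{RKMP} with two equally busy locations and only local trips, where PARM matched the first-best although demand was not symmetric. The theorem concerns revenue only. Under symmetric demand PARM also needs no penalties, but the example in~\cite[Appendix~B]{RKMP}, where it does need them, is two-way with equal volumes.

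Equal volumes are necessary, for each individual demand pattern and for every mechanism.

\begin{theorem}\label{thm:volume}
For every balanced demand pattern with $\gamma>1$, and values $\mathrm U[0,1]$, there are $W$, $I$ and supplies for which $\SB<\FB$.
\end{theorem}

\begin{proof}
Choose $\tau,i$ with $\theta_\tau<\theta_i$. Let $W=1/2$, and let only type $\tau$ be present, with supply $|D|$. Each $\rho_e$ has the unique maximizer $D_e/4$, and $D/4$ is a circulation. By compactness, the first-best plans converge to $D/4$ as $I\to0$. For small $I$ they all have $x^\tau_i>x^\tau_\tau$, so $\PARM<\FB$. Now apply Lemma~\ref{lem:all}.
\end{proof}

\section{Balanced Demand with One-Way Traffic}\label{sec:oneway}

We now keep balance and equal volumes, and drop the requirement that demand be two-way. If $I$ were zero, it would be optimal to serve the same fraction of demand on every edge, so all locations would be visited equally often. Any unevenness in a first-best plan is therefore created by the drivers' preferences themselves.

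\subsection{No Mechanism Guarantees More Than Two Thirds}

\begin{theorem}\label{thm:hard}
Fix any ratio $I/W\in(0,1)$ and any $\varepsilon>0$. There are economies with regular values and balanced, equal-volume demand in which
\begin{enumerate}
\item[(i)] three types are present and $\SB<(2/3+\varepsilon)\FB$;
\item[(ii)] two types are present and $\PARM<(1/2+\varepsilon)\FB$.
\end{enumerate}
\end{theorem}

\paragraph{The network.} Let $m$ be a large integer, $X=m^2$ and $N=m^3$. There are $X$ one-way rings. Ring $j$ consists of a \emph{long path} of $N$ edges from $a_j$ to $a_j'$, a \emph{short path} of $m$ edges from $b_j$ to $b_j'$, and the two edges $(a_j',b_j)$ and $(b_j',a_j)$. There is also a \emph{hub} $h$, and a \emph{trunk} of $m(m-1)$ edges from $k$ to $k'$. The hub closes each long path into a cycle, and the trunk closes each short path into a cycle:
\[
h\to a_j\rightsquigarrow a_j'\to h,
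\qquad\qquad
k\rightsquigarrow k'\to b_j\rightsquigarrow b_j'\to k.
\]
The demand edges are as follows.
\begin{center}
\begin{tabular}{lc}
\toprule
Edges & Demand\\
\midrule
Edges of the long paths, short paths and trunk & $X$\\
Ring junctions $(a_j',b_j)$, $(b_j',a_j)$ & $X-1$\\
Connectors $(a_j',h)$, $(h,a_j)$, $(b_j',k)$, $(k',b_j)$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
Every location has total demand $X$ in and $X$ out.

\paragraph{Riders and drivers.} Let $I=m$, and let $W$ be determined by the given ratio. We take $m\ge3$ large enough that $W\ge m+2$. The curve $R$ has slope $W+1/N$ on $[0,1/X]$ and slope $W-1/m$ on $[1/X,1]$. The types present are $\tau=a_1$, $h$ and $k$, with
\[
s^\tau=X(N+2),\qquad s^h=s^\tau/m,\qquad s^k=X(m^2+2).
\]
For part (ii) we remove type $h$.

\paragraph{Where the third is lost.} The first-best has three sources of revenue, each worth about $m^2$. Type $k$ circles through the trunk and the short paths, which brings it home often. The long paths earn fares. These must be served through the hub, because type $k$ has used up the profitable riders on the short paths. Lastly, type $h$ takes a small share of the hub traffic and enjoys its visits home.

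A mechanism can collect any two of the three. To collect the first two, it has to send the plentiful type $\tau$ through the hub. Type $h$ can then get its visits home by reporting $\tau$, so it must be given the third source as rent. The proof is a dual certificate showing that no compromise, rerouting or empty relocation does appreciably better.

\subsection{A Mechanism That Earns Two Thirds}

Both constants in Theorem~\ref{thm:hard} are exact. The mechanism below shares the troublesome routes equally among all drivers, at a wage that in effect ignores their reports.

\begin{theorem}\label{thm:guarantee}
If demand is balanced with equal volumes, then for all driver supplies:
\begin{enumerate}
\item[(i)] $\SB\ge\frac23\FB$;
\item[(ii)] $\PARM\ge\frac12\FB$;
\item[(iii)] $\PARM\ge\frac34\FB$ if values are $\mathrm U[0,1]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Phi(z)=\sum_e\rho_e(z_e)$. Each $\rho_e$ is concave and vanishes at zero, so $\Phi$ is concave and subadditive on nonnegative flows.

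Take a first-best plan and decompose each $g^\tau$ into simple directed cycles. Let $H^\tau$ be the sum of the cycles through $\tau$, and $A^\tau$ the sum of the others. Put $H=\sum_\tau H^\tau$, $A=\sum_\tau A^\tau$ and $J=I\sum_\tau x^\tau_\tau$. The plan $(H^\tau)$ satisfies~\eqref{eq:parm} and has value $\Phi(H)+J$. If $A=0$ we are done, so assume $A\ne0$.

Let $U^\tau=|A^\tau|\,D/|D|$ and $U=\sum_\tau U^\tau$. By our assumption on demand, each $U^\tau$ is a circulation that visits all locations equally often. Jensen's inequality and the monotonicity of $R$ give $\Phi(U)\ge\Phi(A)$. Therefore
\begin{equation}\label{eq:split}
\FB=\Phi(H+A)+J\le\big(\Phi(H)+J\big)+\Phi(U).
\end{equation}
Both $(H^\tau)$ and $(U^\tau)$ are plans satisfying~\eqref{eq:parm}, which proves (ii).

For (i), let $S=\sum_\tau s^\tau$ and $A_i=\sum_jA_{ij}$, and define
\[
\hat g^\tau=\frac23H^\tau+\frac13U^\tau+\frac{s^\tau}{3S}A,
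\qquad u_\tau=\frac{I A_\tau}{3S}.
\]
The first two terms have total mass at most $\frac23s^\tau$ and the last has mass at most $\frac13s^\tau$, so $\hat g$ is a plan. For present $k,\tau$,
\[
I\,\frac{\hat x^\tau_k-\hat x^\tau_\tau}{s^\tau}\le\frac{I(A_k-A_\tau)}{3S}=u_k-u_\tau,
\]
so~\eqref{eq:ic} holds. The rents exactly cancel the home utility generated by the last term of $\hat g^\tau$. The total flow of $\hat g$ is the average of $H$, $U$ and $H+A$. By concavity and~\eqref{eq:split}, revenue is at least
\[
\tfrac13\big(\Phi(H)+J\big)+\tfrac13\Phi(U)+\tfrac13\big(\Phi(H+A)+J\big)\ge\tfrac23\FB.
\]

For (iii), write $\|z\|^2=\sum_{e:D_e>0}z_e^2/D_e$. Carrying a rider flow $z\le D$ earns fares $|z|-\|z\|^2$. Split the first-best rider flow $f\le D/2$ as $f^H+f^A$, with $0\le f^H\le H$ and $0\le f^A\le A$. Let $\mu=|f^A|/|D|\le1/2$. Give type $\tau$ the circulation $\frac34\big(H^\tau+\frac{|f^A|}{|A|}U^\tau\big)$. This plan satisfies~\eqref{eq:parm} and can carry the riders $\frac34(f^H+\mu D)$. Its value is thus at least
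\[
\tfrac34\big(|f|-W|H+A|+J\big)-\tfrac9{16}\|f^H+\mu D\|^2 .
\]
Since $\FB=|f|-W|H+A|+J-\|f\|^2$, it suffices to show that $\|f^H+\mu D\|^2\le\frac43\|f\|^2$. For $y,z\ge0$,
\[
\tfrac43(y+z)^2-(y+\mu)^2+4\mu(\mu-z)=\tfrac13(y+2z-3\mu)^2+\tfrac43yz\ge0.
\]
Substitute $y=f^H_e/D_e$ and $z=f^A_e/D_e$, and sum with weights $D_e$. The terms $4\mu(\mu-z)$ sum to zero, and the claim follows.
\end{proof}

\subsection{A Homogeneous City with a Small Drift}

The example of Theorem~\ref{thm:hard} has special locations, purely one-way routes and a special value distribution. None of these is needed for a strict loss.

\begin{definition}
The \emph{grid with drift $\beta\in[0,1)$} has locations $\mathbb Z_n^2$. From each location, demand is $1+\beta$ to each of the northern and eastern neighbors, $1-\beta$ to each of the southern and western neighbors, and zero elsewhere.
\end{definition}

This pattern is invariant under translations. At $\beta=0$, Theorem~\ref{thm:twoway} gives $\PARM=\FB$ for every $n$ and every driver population.

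\begin{theorem}\label{thm:drift}
Let values be $\mathrm U[0,1]$ and $W=1/2$. For every $\beta\in(0,1)$ and every sufficiently large even $n$, there are $I\in(0,W)$ and supplies for which $\SB<\FB$ on the grid with drift $\beta$.
\end{theorem}

The construction has one type that serves the whole city and many local types that shuttle around their homes. Because of the drift, each local type disturbs the city-wide flow like an electric dipole. In two dimensions the effects of dipoles are not absolutely summable over their positions. Suitably placed local types can therefore make the city-wide type visit some other location more often than its own home.

\section{Discussion}\label{sec:discussion}

The first-best theorem for symmetric demand rests on two properties: equal volumes, and equal demand in the two directions of each route. Together they suffice, on any network. If the second is weakened to balance, private preferences can cost a third of revenue, and no more. Translation invariance does not make up for its absence.

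The results also bear on the design of PARM. Its constraint~\eqref{eq:parm} leaves drivers no rent, and on balanced, equal-volume demand this limits its guarantee to one half. Sharing some routes among all drivers, and letting them keep the location utility that they get there, raises the guarantee to the optimal two thirds.

Some constants remain open. The examples in Theorem~\ref{thm:hard} have many locations and rider values close to $W$. For uniform values we do not know whether $3/4$ is tight, and Theorem~\ref{thm:drift} shows a positive loss without bounding its size from below. We have also not determined the worst-case value of $\SB/\FB$ for two-way demand with $\gamma>1$.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Theorem~\ref{thm:twoway}}

Write $r(q)=R(q)-Wq$.

\paragraph{Structure of a first-best plan.} Reversing every edge of a plan preserves each $x^\tau_i$. Since demand is two-way, it also preserves $V$. By concavity, there is a first-best plan $g$ with $g^\tau_{ij}=g^\tau_{ji}$ for all $i,j,\tau$.

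The objective is concave and Lipschitz, and the constraints are linear. So there are multipliers $\lambda_\tau\ge0$ such that $g$ maximizes $V(g)-\sum_\tau\lambda_\tau|g^\tau|$ over all families of circulations, without supply constraints. For $e=(i,j)$ put
\[
h_\tau(e)=\tfrac12\big(\one{i=\tau}+\one{j=\tau}\big),\quad
c_e=\min_\tau\big(\lambda_\tau-Ih_\tau(e)\big),\quad
V_e=\rho_e(g_e)+I\sum_\tau h_\tau(e)g^\tau_e .
\]
Then $\sum_eV_e=\FB$. Every nonnegative symmetric matrix is a circulation, so among symmetric families the maximization separates over unordered pairs. This has the following consequences.
\begin{itemize}
\item Only types attaining the minimum $c_e$ serve $e$, and $V_e\ge0$.
\item If $D_e=0$, then $g_e=0$, because $W+c_e\ge W-I>0$.
\item If $D_e>0$, then $q_e=g_e/D_e$ maximizes $r(q)-c_eq$ over $q\ge0$.
\end{itemize}

Let $\lambda_*=\min_\tau\lambda_\tau$ and $T=\{\tau:\lambda_\tau=\lambda_*\}$. An edge with an endpoint in $T$ has $c_e\le\lambda_*-I/2$, and is served only by the types of its endpoints in $T$. Call flow of type $\tau$ \emph{remote} if its edge does not have $\tau$ as an endpoint. If $e$ carries remote flow of type $\tau$, then $\lambda_\tau=c_e\le\lambda_*$. Hence $\tau\in T$, $c_e=\lambda_*$, and $e$ has no endpoint in $T$.

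A type with symmetric flow and no remote flow satisfies~\eqref{eq:parm}, since $x^\tau_i=g^\tau_{\tau i}\le x^\tau_\tau$ for $i\ne\tau$. We may therefore assume that some edge carries remote flow. Let $a$ be the largest $q_e$ among such edges. Since $a$ maximizes the concave function $r(q)-\lambda_*q$, the function $r$ is nondecreasing on $[0,a]$. If a demand edge $e$ has an endpoint in $T$, adding the optimality inequalities for $q_e$ and $a$ gives $(\lambda_*-c_e)(q_e-a)\ge0$. Thus
\begin{equation}\label{eq:dense}
g_e\ge aD_e\qquad\text{whenever $e$ has an endpoint in $T$.}
\end{equation}

\paragraph{Priority orders.} For an ordering $\pi$ of $T$, form $g(\pi)$ from $g$ as follows. Give all flow on each edge that meets $T$ to the earliest of its endpoints in $T$. Give all remote flow to the first type in $\pi$. This changes no $g_e$ and no $V_e$, and it leaves the types outside $T$ untouched. It may violate the supply constraints.

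For any weights $w\in\mathbb R^T$, order $T$ by decreasing weight. Each reassignment then moves flow to a type of weakly larger weight, so $\sum_{\tau\in T}w_\tau|g^\tau(\pi)|\ge\sum_{\tau\in T}w_\tau|g^\tau|$. By the separating hyperplane theorem, $(|g^\tau|)_{\tau\in T}$ is a convex combination of the vectors $(|g^\tau(\pi)|)_{\tau\in T}$.

It now suffices to delete flow from each $g(\pi)$ so that the result is a family of circulations that satisfies~\eqref{eq:parm} and has value at least $\FB/\gamma$. The same convex combination of these families respects the supplies, satisfies~\eqref{eq:parm} by linearity, and has value at least $\FB/\gamma$ by concavity.

\paragraph{Deleting remote flow.} Fix $\pi$ and let $\tau$ be its first type. Only $\tau$ has remote flow, so only its constraints need checking. For $i\ne\tau$, let $Y_i$ be the remote flow out of $i$. We have $Y_i\le a(\theta_i-D_{\tau i})$, and by~\eqref{eq:dense},
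\begin{equation}\label{eq:slack}
x^\tau_\tau-x^\tau_i=\sum_{j\ne i}g_{\tau j}-Y_i\ge a(\theta_\tau-D_{\tau i})-Y_i .
\end{equation}
If $\gamma=1$, this is already nonnegative and nothing need be deleted.

In general, set $\zeta_i=(1-1/\gamma)D_{\tau i}/(\theta_i-D_{\tau i})$. If the denominator vanishes, then $Y_i=0$ and we set $\zeta_i=0$. On each edge $(i,j)$, keep the fraction $\max\{0,1/\gamma-\zeta_i-\zeta_j\}$ of the remote flow. The flows remain symmetric. The remote flow left out of $i$ is at most
\[
a\max\{0,\theta_i/\gamma-D_{\tau i}\}\le a(\theta_\tau-D_{\tau i}),
\]
so~\eqref{eq:slack} gives~\eqref{eq:parm}.

Recall that $r$ is concave and nondecreasing on $[0,a]$, with $r(0)=0$. Deleting a fraction $\phi$ of the remote flow on $e=(i,j)$ therefore costs at most $\phi D_er(q_e)$. For our choice of $\phi$, this is at most
\[
(1-1/\gamma)V_e+(\zeta_i+\zeta_j)D_e\,r(a).
\]
Summed over the edges with remote flow, the second terms contribute at most
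\[
2r(a)\sum_{i\ne\tau}\zeta_i(\theta_i-D_{\tau i})\le(1-1/\gamma)\cdot2r(a)\sum_{i\ne\tau}D_{\tau i}.
\]
We charge this to the demand edges $e=(\tau,i)$ and $e=(i,\tau)$ with $i\ne\tau$, which carry no remote flow. For each of them, optimality of $q_e$ and~\eqref{eq:dense} give
\[
V_e/D_e=r(q_e)+Iq_e/2\ge r(a)+Ia/2+\lambda_*(q_e-a)\ge r(a).
\]
The total cost is thus at most $(1-1/\gamma)\sum_eV_e=(1-1/\gamma)\FB$, as required.

\paragraph{Tightness.} Take locations $0,\dots,n$ with $D_{00}=1$, $D_{ii}=\gamma$ for $i\ge1$, and no other demand. Let $W=2$, $I=1/n$ and $R(q)=(2+1/n)\min\{q,1\}$. Only type $0$ is present, with supply $n\gamma+1$. Serving all riders gives $\FB\ge\gamma$.

Consider a plan satisfying~\eqref{eq:parm}, and let $z=x^0_0$. The edges out of each $i\ge1$ contribute at most $z/n$. So the value is at most
\[
z+(2+1/n)\min\{z,1\}-2z+z/n\le1+2/n .
\]
Letting $n\to\infty$ completes the proof. \qed

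\subsection{A Bound by Cycles}

The two remaining proofs use the following form of weak duality. For real \emph{tolls} $d_e$, let $B_e=\sup_{z\ge0}(\rho_e(z)+d_ez)$, and let $d(C)$ be the total toll on a cycle $C$ with $|C|$ edges. We always put $d_e=W$ when $D_e=0$, so that $B_e=0$ on those edges.

\begin{lemma}\label{lem:cycle}
Suppose that all $B_e$ are finite. Decompose each circulation $g^\sigma$ of a plan into simple directed cycles $C$ with weights $y^\sigma_C\ge0$. Then
\[
V(g)\le\sum_eB_e+\sum_{\sigma,C}y^\sigma_C\big(I\one{\sigma\in C}-d(C)\big),
\]
with equality if and only if each $g_e$ attains the supremum $B_e$. Moreover, $\sum_Cy^\sigma_C|C|\le s^\sigma$.
\end{lemma}

\begin{proof}
Sum $\rho_e(g_e)\le B_e-d_eg_e$ over the edges. Then use $\sum_ed_eg_e=\sum_{\sigma,C}y^\sigma_Cd(C)$, $x^\sigma_i=\sum_{C\ni i}y^\sigma_C$ and $|g^\sigma|=\sum_Cy^\sigma_C|C|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

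On a demand edge, $\rho_e$ has slope $1/N$ on $[0,D_e/X]$, slope $-1/m$ on $[D_e/X,D_e]$, and slope $-W$ beyond $D_e$.

\paragraph{The first-best.} For each $j$, send one unit of type-$k$ flow around the cycle through the trunk and short path $j$, which has $m^2+2$ edges. Also send one unit around the cycle through the hub and long path $j$, which has $N+2$ edges. Give a share $1/m$ of the latter unit to type $h$ and the rest to type $\tau$. This respects the supplies.

The long paths contribute $X$ in total, and the short paths contribute a nonnegative amount. The $4X$ connectors contribute at least $-4X/m=-4m$. The trunk carries flow $X$ and contributes at least $-(m-1)X$. Type $k$ has home utility $mX$, and type $h$ has home utility $X$. Hence
\begin{equation}\label{eq:fb}
\FB\ge3m^2-4m\ \text{ in case (i)},\qquad \FB\ge2m^2-4m\ \text{ in case (ii)},
\end{equation}
where in case (ii) type $\tau$ takes all of the hub flow.

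\paragraph{The incentive constraint.} In case (i) we have $Is^h/s^\tau=1$, so~\eqref{eq:ic} gives $s^hu_h\ge x^\tau_h-x^\tau_\tau$. In case (ii), \eqref{eq:parm} gives $0\ge x^\tau_h-x^\tau_\tau$. In both cases, the revenue to be bounded is at most the maximum over plans of
\[
\Psi(g)=V(g)+x^\tau_\tau-x^\tau_h .
\]

\paragraph{Tolls.} Define a potential $\varphi$ with values in $[0,1]$. It rises linearly from $0$ to $1$ along each long path, falls linearly from $1$ to $0$ along each short path, and is $0$ at the hub and on the trunk. The \emph{reduced toll} of $(i,j)$ is $d_{ij}+\varphi(j)-\varphi(i)$. Tolls and reduced tolls have the same sum around any cycle. We choose:
\begin{center}
\begin{tabular}{lcc}
\toprule
Edge & Toll & Reduced toll\\
\midrule
On long path $1$ & $m/N$ & $(m+1)/N$\\
On another long path & $-1/N$ & $0$\\
On a short path & $1/m$ & $0$\\
On the trunk & $1/m$ & $1/m$\\
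$(k',b_j)$ & $0$ & $1$\\
$(a_j',h)$ & $0$ & $-1$\\
Other connectors, and ring junctions & $0$ & $0$\\
Without demand & $W$ & at least $W-1\ge m+1$\\
\bottomrule
\end{tabular}
\end{center}
On demand edges $-1/N\le d_e\le1/m$, so $B_e=(D_e/X)(1/N+d_e)$. These terms sum to $m+1$ on the long paths, to $m^2+1$ on the short paths, to at most $m$ on the trunk, and to $(2X+2)/N\le1$ on the junctions and connectors. Thus
\[
\sum_eB_e\le m^2+2m+3 .
\]

\paragraph{Cycles.} The only negative reduced tolls are on edges into $h$, and a simple cycle $C$ enters $h$ at most once. A cycle of demand edges through $\tau=a_1$ contains all of long path $1$. A cycle of demand edges through $k$ contains the trunk and an edge $(k',b_j)$. Therefore
\begin{equation}\label{eq:cycles}
d(C)+\one{h\in C}\ge
\begin{cases}
m+1&\text{if $C$ contains $\tau$ or an edge without demand},\\
m&\text{if $C$ contains $k$},\\
0&\text{always.}
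\end{cases}
\end{equation}
In addition, a cycle of demand edges through $h$ has at least $N+2$ edges.

Apply Lemma~\ref{lem:cycle}, and include $x^\tau_\tau-x^\tau_h$ in the sum over the cycles of type $\tau$. By~\eqref{eq:cycles}, the coefficient of $y^\sigma_C$ in the resulting bound on $\Psi$ satisfies
\begin{align*}
\sigma=\tau:&\quad (m+1)\one{\tau\in C}-\one{h\in C}-d(C)\le0,\\
\sigma=k:&\quad m\one{k\in C}-d(C)\le |C|/(N+2),\\
\sigma=h:&\quad m\one{h\in C}-d(C)\le(m+1)|C|/(N+2).
\end{align*}
To check the last two lines, note that if $C$ has an edge without demand, then $d(C)\ge m$ and the left sides are nonpositive. Otherwise the left sides are at most $\one{h\in C}$ and $(m+1)\one{h\in C}$, and $\one{h\in C}\le|C|/(N+2)$.

By the supply constraints, type $k$ contributes at most $s^k/(N+2)\le m+1$, and type $h$ contributes at most $(m+1)s^h/(N+2)=m^2+m$. Together with~\eqref{eq:fb}, this gives
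\[
\frac{\SB}{\FB}\le\frac{2m^2+4m+4}{3m^2-4m}\ \text{ in case (i)},
\qquad
\frac{\PARM}{\FB}\le\frac{m^2+3m+4}{2m^2-4m}\ \text{ in case (ii)}.
\]
Letting $m\to\infty$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:drift}}

Let $e_1,e_2$ be the unit vectors, and call a point \emph{even} if the sum of its coordinates is even. For functions on $\mathbb Z_n^2$ define
\[
\Lambda\psi(z)=4\psi(z)-\sum_{t=1,2}\big(\psi(z+e_t)+\psi(z-e_t)\big),\qquad
G\psi(z)=\sum_{t=1,2}\big(\psi(z+e_t)-\psi(z-e_t)\big).
\]
These operators commute. The range of $G$ consists of functions with mean zero, and $\Lambda$ is invertible on such functions. Let $\kappa_n=-\Lambda^{-1}G^2\ind_0$, where $\ind_0$ is the indicator of the origin. By Fourier inversion,
\[
\kappa_n(z)=\frac1{n^2}\sum_{\xi\in(2\pi/n)\mathbb Z_n^2}M(\xi)\cos(\xi\cdot z),
\qquad
M(\xi)=\frac{4(\sin\xi_1+\sin\xi_2)^2}{4-2\cos\xi_1-2\cos\xi_2},
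\]
with $M(0)=0$. The inequality $\sin^2t\le2-2\cos t$ gives $0\le M\le8$, so $|\kappa_n|\le8$.

\begin{lemma}\label{lem:dipole}
For every $Q>0$ there are an even point $v\in\mathbb Z^2\setminus\{0\}$ and a finite set $K\subset\mathbb Z^2\setminus\{0,v\}$ of even points such that, for all large $n$,
\[
\Delta_n:=\sum_{k\in K}\big(\kappa_n(v-k)-\kappa_n(-k)\big)>Q .
\]
\end{lemma}

\begin{proof}
The periodic function $M$ is bounded and is continuous away from the origin. So for each fixed $z\in\mathbb Z^2$, the Riemann sum $\kappa_n(z)$ converges to the Fourier coefficient $\kappa(z)$ of $M$. We have $\kappa(-z)=\kappa(z)$, and $\kappa(z)\to0$ as $z\to\infty$ by the Riemann--Lebesgue lemma.

The function $\frac12\big(M(\xi)+M(\xi+(\pi,\pi))\big)$ has Fourier coefficients $\kappa(z)\one{z\text{ even}}$. It is continuous on a punctured neighborhood of the origin. As $t\to0$, it tends to $4$ along $(t,t)$ and to $0$ along $(t,-t)$. It is therefore not equal almost everywhere to a continuous function, and so $\sum_{z\text{ even}}|\kappa(z)|=\infty$.

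Hence there is a finite set $K_0$ of nonzero even points with $|\sum_{k\in K_0}\kappa(k)|>Q+1$. Take $K=K_0$ if this sum is negative, and $K=v+K_0$ if it is positive. For an even $v$ far enough from the origin, $K$ avoids $0$ and $v$, and $\lim_n\Delta_n>Q$.
\end{proof}

Apply the lemma with $Q=60/(\beta(1-\beta))$. Fix an even $n\ge6$ large enough that $\Delta_n>Q$ and the points of $K\cup\{0,v\}$ are distinct modulo $n$. The grid is bipartite, so no two of these points are adjacent. Call the southward and westward demand edges \emph{light}.

\paragraph{Tolls and total flow.} On demand edges, let $b_e=I$ if $e$ leaves $0$, let $b_e=I/3$ if $e$ is light and has an endpoint in $K$, and let $b_e=0$ otherwise. Define
\[
\psi=\frac I2\Big(\ind_0+\Lambda^{-1}G\big(\beta\ind_0-\tfrac{1-\beta}3\ind_K\big)\Big),
\]
and on each demand edge $e=(i,j)$ put
\[
d_e=b_e+\psi(j)-\psi(i),\qquad g_e=D_e\Big(\frac14+\frac{d_e}2\Big).
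\]
Put $g_e=0$ on all other edges.

The net outflow of $(D_eb_e)$, as a function of the location, is
\[
I(\Lambda\ind_0+\beta G\ind_0)-\tfrac{(1-\beta)I}3G\ind_K=2\Lambda\psi .
\]
Since $D_{ij}+D_{ji}=2$ for neighbors, the net outflow of $\big(D_{ij}(\psi(j)-\psi(i))\big)$ is $-2\Lambda\psi$. As $D$ is balanced, $g$ satisfies flow balance.

Both $b$ and $\psi$ are proportional to $I$. Choose $I>0$ small enough that:
\begin{itemize}
\item $|d_e|<1/2$ on all demand edges;
\item each light edge carries less flow than its reverse;
\item $b_{ij}:=W-\psi(j)+\psi(i)>I$ on every edge $(i,j)$ without demand.
\end{itemize}
Then $d(C)=b(C)$ for every cycle. On a demand edge we have $0<g_e<D_e/2$ and $\rho_e'(g_e)=\frac12-2g_e/D_e=-d_e$. So $g_e$ is the unique maximizer of $\rho_e(z)+d_ez$.

\paragraph{Types.} Each type $k\in K$ runs the four two-edge cycles between $k$ and its neighbors. The weight of each cycle is the whole flow on its light edge. Type $0$ takes the rest of $g$, which is a nonnegative circulation. Let the supplies equal the masses so used, with no other types present.

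\paragraph{All first-best plans violate~\eqref{eq:parm}.} Put $\lambda_0=0$ and $\lambda_k=I/3$ for $k\in K$. We claim that for every present type $\sigma$ and every simple cycle $C$,
\begin{equation}\label{eq:grid}
I\one{\sigma\in C}-b(C)\le\lambda_\sigma|C| .
\end{equation}
All $b_e$ are nonnegative, so the inequality holds strictly if $C$ has an edge without demand. For $\sigma=0$ it holds because every edge leaving $0$ has $b_e\ge I$. For $\sigma=k$ it holds strictly if $k\notin C$ or $|C|\ge4$. By bipartiteness, the only cycles left are the two-edge cycles between $k$ and a neighbor. For these $b(C)=I/3$, and equality holds.

By Lemma~\ref{lem:cycle}, every plan has value at most $\sum_eB_e+\sum_\sigma\lambda_\sigma s^\sigma$. Our plan attains this bound. Indeed, it exhausts the supplies, and type $0$ uses only demand edges and no light edge at $K$, so each of its cycles has $b(C)=I\one{0\in C}$.

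Every first-best plan must therefore attain the bound too. It has the same total flow $g$, and it uses only cycles for which~\eqref{eq:grid} is tight. In particular, only type $0$ visits the locations $0$ and $v$.

For $z\in\{0,v\}$, averaging the flow into and out of $z$ gives
\[
x^0_z=1+\frac\beta2G\psi(z)+I\one{z=0}.
\]
The function $G\ind_0$ vanishes at even points, so at these two locations
\[
G\psi(z)=\frac I2\Big(-\beta\kappa_n(z)+\frac{1-\beta}3\sum_{k\in K}\kappa_n(z-k)\Big).
\]
Using $|\kappa_n|\le8$, we obtain
\[
x^0_v-x^0_0\ge I\Big(-1-4\beta^2+\frac{\beta(1-\beta)}{12}\Delta_n\Big)>0 .
\]
No first-best plan satisfies~\eqref{eq:parm}, so $\PARM<\FB$. Lemma~\ref{lem:all} now gives supplies for which $\SB<\FB$. \qed

\end{document}
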